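\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{exa}{Example}
\newtheorem{definiti}{Definition}
\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Penalty and barrier functions that inherit the Lipschitz modulus of the argmin mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
C\'anovas, Fukushima and Parra have expressed the Lipschitz modulus of the argmin mapping of a canonically perturbed convex quadratic program as a maximum over KKT sets of indices. We ask whether this number also controls the penalized problems through which such programs are solved and differentiated. We give a point-based formula for the limiting Lipschitz modulus of the penalized solution mapping, without assuming unique multipliers, and use it to classify the penalty kernels $\theta$. The modulus is inherited if and only if $1/(\theta^{\ast})''$ is within constant factors of a concave function. With $m$ constraints and $n$ variables, the quadratic penalty loses at most a factor $(1+\sqrt m)/2$, and the exponential penalty loses the $(n-1)$-th power of a condition number. The factor and the exponent are sharp. No barrier kernel admits any such bound, even for the metric projection on three half-planes. In linear programming the failure extends to all self-concordant barriers.
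\end{abstract}

\section{Introduction}

This paper is motivated by the fact that the solution of a quadratic program is often replaced by the solution of a penalized problem, both in computing it and in differentiating it with respect to the data. We consider the polyhedra
\[
\cF(b):=\{x\in\R^n: a_i'x\le b_i,\ i\in I:=\{1,\dots,m\}\}
\]
and the \emph{argmin mapping}
\[
\cS(c,b):=\arg\min\{\tfrac12x'Qx+c'x: x\in\cF(b)\}.
\]
The symmetric positive semidefinite matrix $Q$ and the matrix $A$ with rows $a_i'$ are fixed, and the prime on a vector or matrix means transposition. Linear programs correspond to $Q=0$, and the metric projection of $z$ on $\cF(b)$ to $Q=I_n$, $c=-z$. Given a convex kernel $\theta$ and $r>0$, the \emph{penalized argmin mapping} is
\begin{equation}\label{Sr}
\cS_r(c,b):=\arg\min_{x\in\R^n}\Big\{\tfrac12x'Qx+c'x+r\sum_{i\in I}\theta\Big(\frac{a_i'x-b_i}{r}\Big)\Big\}.
\end{equation}
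This scheme, whose convergence is studied in \cite{ACH}, contains the usual penalty and barrier methods.

The direct antecedent of our work is the paper of C\'anovas, Fukushima and Parra \cite{CFP}, which builds on \cite{Yen} for projections and on \cite{CGP} for linear programs. It shows that the Lipschitz modulus $\ell$ of $\cS$ at a nominal parameter is the maximum of certain matrix norms $\|K_D\|$. Here $D$ runs over a family $\cL$ of linearly independent sets of active constraints, namely those that carry a Karush--Kuhn--Tucker (KKT) multiplier. An ill-conditioned set of active constraints outside $\cL$ thus has no effect on $\cS$. Our question is whether it can affect $\cS_r$. More precisely, if $\ell_\theta$ is the Lipschitz modulus of $\cS_r$ in the limit $r\downarrow0$, \emph{for which kernels can $\ell_\theta$ be bounded in terms of $\ell$?}

The literature offers two kinds of results on the sensitivity of $\cS_r$. Under linear independence of the active constraints, strict complementarity and a second-order condition, its derivatives converge to those of $\cS$; see Fiacco \cite{Fi}. Without these assumptions one has the uniform bounds for weighted least squares of Dikin \cite{Di}, Stewart \cite{St}, Todd \cite{To} and Ben-Tal and Teboulle \cite{BT}, carried over to quadratic programming in \cite{FS}. The closest work is that of Pfrommer et al.\ \cite[Lemma 4.6]{PPA}. They write the Jacobian of the logarithmic barrier solution as a convex combination of active-set Jacobians, which gives a bound independent of $r$. Bounds of this kind involve all independent sets of constraints, and they can exceed $\ell$ by an arbitrary factor. Recent work on moduli of quadratic programs, such as \cite{Ca,LLY}, concerns the exact solution mapping. We know of no earlier bound for $\cS_r$ in terms of $\cL$ alone at a degenerate point.

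The answer depends only on the function $w:=\theta''\circ(\theta')^{-1}=1/(\theta^\ast)''$, the curvature of the kernel as a function of the multiplier. With the condition number $\chi:=\max\{1,\ell\max_i\|a_i\|_\ast\}$, the kernels fall into three classes.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
$w$, up to constant factors & Examples of $\theta(t)$ & Worst $\ell_\theta/\ell$, for fixed $m,n$\\
\hline
constant & $[t]_+^2$ & bounded\\
concave, not constant & $e^t$;\ \ $[t]_+^q$, $q>2$ & at most of order $\chi^{n-1}$ (sharp)\\
not concave & barriers;\ \ $[t]_+^q$, $1<q<2$ & infinite, even for $\chi\le\sqrt{10}$\\
\hline
\end{tabular}
\end{center}

The paper is organized as follows. Section 2 recalls the formula for $\ell$ and introduces the kernels. Section 3 computes $\ell_\theta$ from the nominal data. Section 4 shows that every multiplier has a well-conditioned KKT set in its support and derives the upper bounds. Section 5 gives the matching examples and treats self-concordant barriers. The classification is Theorem \ref{main} in Section 6. The last section returns to the metric projection.

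\section{Preliminaries and first results}

We fix any norm $\|\cdot\|$ on $\R^n$, with dual norm $\|\cdot\|_\ast$, and measure parameters by $\|(c,b)\|:=\max\{\|c\|_\ast,\|b\|_\infty\}$. Operator norms refer to these norms. For a single-valued mapping $G$, $\lip G(p)$ is the upper limit of $\|G(p^1)-G(p^2)\|/\|p^1-p^2\|$ as $p^1\ne p^2$ tend to $p$. We write $[t]_+:=\max\{t,0\}$. For $D\subset I$, $A_D$ and $b_D$ consist of the rows of $A$ and $b$ indexed by $D$, and $d^D:=\prod_{i\in D}d_i$ for $d\in\R^m$. We call $D$ \emph{independent} if $A_D$ has full row rank. The empty set is allowed.

\subsection{KKT sets of indices and the modulus of the argmin mapping}

Let $\bar x\in\cS(\bar c,\bar b)$. We call the problem \emph{regular} if $\cS$ is single-valued and Lipschitz continuous around $(\bar c,\bar b)$. This is equivalent to the Aubin property of $\cS$ at $((\bar c,\bar b),\bar x)$, and it implies the Slater condition at $\bar b$ \cite[Propositions 1 and 2]{CFP}. Put $g:=-(Q\bar x+\bar c)$ and $\bar I:=\{i: a_i'\bar x=\bar b_i\}$, and let
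\begin{align*}
\Lambda&:=\{\lambda\in\R^m_+: A'\lambda=g,\ \supp\lambda\subset\bar I\},\\
\cL&:=\{D\subset\bar I: D\text{ is independent and }g\in\cone\{a_i: i\in D\}\}.
\end{align*}
Under the Slater condition, the multiplier set $\Lambda$ is nonempty and compact. We also set
\[
M_D:=\begin{pmatrix}Q&A_D'\\ A_D&0\end{pmatrix},\qquad
K_D(\gamma,\beta):=\begin{pmatrix}I_n&0\end{pmatrix}M_D^{-1}\binom{-\gamma}{\beta_D},
\]
the latter for $(\gamma,\beta)\in\R^n\times\R^m$ and nonsingular $M_D$.

\begin{theo}[{\cite[Theorem 3, Propositions 3 and 6]{CFP}}]\label{CFPth}
$(i)$ For independent $D$, the matrix $M_D$ is nonsingular if and only if $\ker Q\cap\ker A_D=\{0\}$.

$(ii)$ In a regular problem, $M_D$ is nonsingular for all $D\in\cL$, and
\[
\ell:=\lip\cS(\bar c,\bar b)=\max_{D\in\cL}\|K_D\|.
\]

$(iii)$ Suppose that the Slater condition holds and that every $D\subset\bar I$ with $g\in\cone\{a_i:i\in D\}$ has at least $n$ elements (N\"urnberger Condition, NC). Then the problem is regular.
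\end{theo}

Under the NC, $K_D(\gamma,\beta)=A_D^{-1}\beta_D$ for all $D\in\cL$, whatever $Q$ is.

\medskip
\textbf{Assumption:} From now on the nominal problem is regular.

\begin{lem}\label{near}
There is $\delta>0$ such that, for all $\lambda\in\R^m_+$ with $\operatorname{dist}(\lambda,\Lambda)<\delta$:

$(i)$ $\supp\lambda$ contains an element of $\cL$;

$(ii)$ every independent $D\subset\bar I$ with $A'\lambda\in\cone\{a_i:i\in D\}$ belongs to $\cL$.
\end{lem}

\begin{dem}
If $\lambda^k\to\bar\lambda\in\Lambda$, then eventually $\supp\lambda^k\supset\supp\bar\lambda$, and the latter set contains an element of $\cL$ by Carath\'eodory's theorem. As $\Lambda$ is compact, $(i)$ follows. For $(ii)$, observe that finitely many closed cones not containing $g$ stay at a positive distance from $g$.
\end{dem}

We call $\lambda\in\R^m_+$ \emph{admissible} if $\supp\lambda\subset\bar I$ and $\operatorname{dist}(\lambda,\Lambda)<\delta$.

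\subsection{Kernels and penalized problems}

\begin{definiti}
A \emph{kernel} is a lower semicontinuous convex function $\theta:\R\to\R\cup\{+\infty\}$ with the following properties, for some $-\infty\le\tau_-<\tau_+\le+\infty$ with $\tau_+\ge0$.

$(a)$ The interior of its domain is $]-\infty,\tau_+[$, where $\theta$ is differentiable, and $\theta'(t)=0$ for $t\le\tau_-$.

$(b)$ On $]\tau_-,\tau_+[$, $\theta$ is of class $C^2$ with $\theta''>0$, and $\theta'$ maps this interval onto $]0,+\infty[$.

$(c)$ $t\theta''(t)\to0$ as $t\to-\infty$.

\noindent We speak of a \emph{barrier kernel} if $\tau_+<+\infty$. We denote by $\varphi:\,]0,+\infty[\,\to\,]\tau_-,\tau_+[$ the inverse of $\theta'$. The \emph{weight} of $\theta$ is $w(s):=\theta''(\varphi(s))=1/\varphi'(s)$, $s>0$.
\end{definiti}

The weight is positive and continuous. Some examples are
\[
\begin{array}{c|cccc}
\theta(t)&[t]_+^q/q\ \ (q>1)&e^t&-1/t&-\log(-t),\ -\log(1-t)\\ \hline
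w(s)&(q-1)s^{(q-2)/(q-1)}&s&2s^{3/2}&s^2
\end{array}
\]

\begin{prop}\label{conv}
For all small $r>0$, $\cS_r$ is single-valued and continuous on a neighborhood of $(\bar c,\bar b)$ that does not depend on $r$. The point $x=\cS_r(c,b)$ is characterized by
\begin{equation}\label{opt}
Qx+c+A'\lambda=0,\qquad\lambda_i=\theta'(t_i),\qquad t_i=(a_i'x-b_i)/r<\tau_+\quad(i\in I).
\end{equation}
Moreover, $x\to\bar x$ and $\operatorname{dist}(\lambda,\Lambda)\to0$ as $r\downarrow0$ and $(c,b)\to(\bar c,\bar b)$.
\end{prop}

\begin{dem}
Take $y$ and $\sigma>0$ with $b_i-a_i'y\ge2\sigma$ for all $i$ and all $b$ near $\bar b$. The recession function of $\theta$ is the indicator of $]-\infty,0]$. Hence a recession direction $u$ of the objective in (\ref{Sr}) satisfies
\begin{equation}\label{rec}
Qu=0,\qquad Au\le0,\qquad c'u\le0.
\end{equation}
Since $\cS(\bar c,\bar b)$ is a singleton, (\ref{rec}) forces $u=0$ for $c=\bar c$, and by compactness also for $c$ near $\bar c$. So a minimizer exists \cite[Theorem 27.2]{Ro}. The subdifferential sum rule applies thanks to $y$, and $\theta$ has no subgradient at a finite $\tau_+$. This gives (\ref{opt}).

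Consider solutions of (\ref{opt}) along a sequence with $r\downarrow0$ and $(c,b)\to(\bar c,\bar b)$, and put $s:=Ax-b$. For every $M>0$,
\begin{equation}\label{mono}
\lambda_i\ge M\iff s_i\ge r\varphi(M).
\end{equation}
Fix $M\ge1$, and let $r$ be so small that $r|\varphi(M)|\le1/M$ and $r|\varphi(1/M)|<\sigma$. Applying (\ref{mono}) in the cases $s_i<-\sigma$ and $s_i>1/M$, the remaining case being trivial, we get
\[
\lambda_i(s_i+\sigma)\ge M[s_i]_+-|s_i|/M-1.
\]
Multiply the first equation of (\ref{opt}) by $x-y$ and use $a_i'(x-y)\ge s_i+2\sigma$. This yields
\[
(x-y)'Q(x-y)+(Qy+c)'(x-y)+M\|[s]_+\|_1+\sigma\|\lambda\|_1\le\|s\|_1/M+m.
\]
Suppose that $\|x\|\to\infty$ and $x/\|x\|\to u$ along a subsequence. Division by $\|x\|^2$ gives $Qu=0$. Division by $\|x\|$ then gives $\bar c'u+M\|[Au]_+\|_1\le\|Au\|_1/M$ for every $M\ge1$. Thus $u\ne0$ satisfies (\ref{rec}) with $c=\bar c$, which is impossible. So $x$ is bounded, and then so is $\lambda$. By (\ref{mono}), each cluster point of $(x,\lambda)$ satisfies feasibility and complementarity for the nominal problem. Hence it lies in $\{\bar x\}\times\Lambda$.

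By Lemma \ref{near}, $\supp\lambda$ contains some $D\in\cL$ when $r$ is small and $(c,b)$ is near $(\bar c,\bar b)$. By Theorem \ref{CFPth}, the quadratic term and the penalty terms indexed by $D$ add up to a function with positive definite Hessian near $x$. So the minimizer is unique. Continuity follows from uniqueness and the boundedness of $(x,\lambda)$, by passing to the limit in (\ref{opt}).
\end{dem}

\begin{definiti}
The \emph{limiting Lipschitz modulus} of the kernel $\theta$ is
\[
\ell_\theta:=\limsup_{r\downarrow0,\ (c,b)\to(\bar c,\bar b)}\lip\cS_r(c,b).
\]
\end{definiti}

Equivalently, $\ell_\theta$ is the infimum of the constants that are Lipschitz constants of $\cS_r$, for all small $r$, on a common neighborhood of $(\bar c,\bar b)$.

\section{Limiting modulus of the penalized problems}

For $d\in\R^m_+$ put $H(d):=Q+A'\diag(d)A$. This matrix is positive definite whenever $\supp d$ contains an element of $\cL$. In that case we define
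\[
J(d)(\gamma,\beta):=H(d)^{-1}\big(-\gamma+A'\diag(d)\beta\big).
\]
The next lemma is the determinantal expansion of \cite{Di,BT}, in the quadratic form used in \cite{PPA}. We prove it because $Q$ may be singular here. Let $\mu_D:=|\det M_D|$.

\begin{lem}\label{det}
There are linear maps $N_D$, not depending on $d$, with $N_D=\mu_DK_D$ whenever $\mu_D>0$, such that
\begin{equation}\label{exp}
J(d)=\frac{\sum_Dd^DN_D}{\sum_Dd^D\mu_D}.
\end{equation}
Both sums run over the independent sets $D\subset I$, and the denominator equals $\det H(d)$.
\end{lem}

\begin{dem}
The vector $x=J(d)(\gamma,\beta)$ is the first block of the solution of
\[
\begin{pmatrix}Q&A'\\-\diag(d)A&I_m\end{pmatrix}\binom x\xi=\binom{-\gamma}{-\diag(d)\beta},
\]
whose matrix has determinant $\det H(d)$. Its row $n+i$ is $-d_i(a_i',0)+(0,e_i')$. Expanding multilinearly in these rows gives $\det H(d)=\sum_{D\subset I}d^D(-1)^{|D|}\det M_D$. Here $(-1)^{|D|}\det M_D=\mu_D$, by a Schur complement if $Q$ is positive definite and by continuity otherwise.

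Expand in the same way the numerator of $x_k$ in Cramer's rule. The coefficient of $d^D$ is $(-1)^{|D|}$ times the determinant of $M_D$ with its $k$-th column replaced by $\binom{-\gamma}{\beta_D}$. This defines the $k$-th coordinate of $N_D(\gamma,\beta)$. If $D$ is not independent, the last $|D|$ columns of $M_D$ are dependent, and both coefficients vanish.
\end{dem}

Let $E\subset I$ contain an element of $\cL$, and let $\cB(E)$ be the family of maximal independent subsets of $E$. For $D\in\cB(E)$ we have $\ker A_D=\ker A_E$, so $\mu_D>0$ by Theorem \ref{CFPth}. Given positive numbers $\omega_i$, $i\in E$, put
\[
K_E^\omega:=\frac{\sum_{D\in\cB(E)}\omega^D\mu_DK_D}{\sum_{D\in\cB(E)}\omega^D\mu_D}.
\]
This map does not change when $\omega$ is multiplied by a positive scalar.

\begin{lem}\label{lim}
$(i)$ If $d_i\to+\infty$ for $i\in E$ and $d_i\to0$ for $i\notin E$, then $J(d)-K_E^{d}\to0$.

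$(ii)$ The point $x=K^\omega_E(\gamma,\beta)$ satisfies
\begin{equation}\label{normal}
\sum_{j\in E}\omega_j(a_j'x-\beta_j)a_j=0,\qquad\text{and}\qquad x=K_D(\gamma,Ax)\ \text{ for all }D\in\cB(E).
\end{equation}
\end{lem}

\begin{dem}
$(i)$ Given an independent $D\notin\cB(E)$, extend $D\cap E$ to some $B\in\cB(E)$. Then $d^D/d^B=d^{D\setminus E}/d^{B\setminus D}\to0$, since at least one of $D\setminus E$ and $B\setminus D$ is nonempty. So these $D$ are negligible in both sums of (\ref{exp}).

$(ii)$ Take $d_i=\omega_i/r$ on $E$ and $d_i=0$ elsewhere. By $(i)$, $x^r:=J(d)(\gamma,\beta)\to x$ as $r\downarrow0$. Moreover,
\[
r(Qx^r+\gamma)+\sum_{j\in E}\omega_j(a_j'x^r-\beta_j)a_j=0.
\]
In the limit we obtain the first equation of (\ref{normal}). We also see that $Qx^r+\gamma$, and hence $Qx+\gamma$, lies in the range of $A_E'$, which is the range of $A_D'$. This is the second equation.
\end{dem}

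In words, $x$ minimizes $\frac12x'Qx+\gamma'x$ among the weighted least squares solutions of $A_Ex=\beta_E$. For an admissible $\lambda$ we write
\[
K(\lambda):=K^\omega_E,\qquad\text{where }E=\supp\lambda\text{ and }\omega_i=w(\lambda_i).
\]

\begin{theo}\label{formula}
For every kernel $\theta$,
\begin{equation}\label{eqformula}
\ell_\theta=\lim_{\varepsilon\downarrow0}\ \sup\{\|K(\lambda)\|:\lambda\text{ admissible},\ \operatorname{dist}(\lambda,\Lambda)\le\varepsilon\}.
\end{equation}
\end{theo}

\begin{dem}
We start with `$\ge$'. Fix an admissible $\lambda$ with support $E$, and $\eta>0$. Put $t_i:=\varphi(\lambda_i)$ for $i\in E$, and $t_i:=(a_i'\bar x-\bar b_i-\eta)/r$ for $i\notin E$. Define
\[
b^r_i:=a_i'\bar x-rt_i,\qquad c^r:=-Q\bar x-\sum_{i\in I}\theta'(t_i)a_i.
\]
Then $\bar x$ solves (\ref{opt}) at $(c^r,b^r)$. For small $r$, $\theta$ is of class $C^2$ near each $t_i$. By the implicit function theorem, $\cS_r$ has derivative $J(d)$ at $(c^r,b^r)$, with $d_i=\theta''(t_i)/r$. We have $d_i=w(\lambda_i)/r$ on $E$, while $d_i\to0$ off $E$ by property $(c)$. Lemma \ref{lim} gives $J(d)\to K(\lambda)$ as $r\downarrow0$. The limit of $(c^r,b^r)$ is within $\max\{\|g-A'\lambda\|_\ast,\eta\}$ of $(\bar c,\bar b)$. Letting $\eta$ and $\operatorname{dist}(\lambda,\Lambda)$ tend to $0$ proves the inequality.

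For `$\le$', choose a sequence $r\downarrow0$ and pairs of distinct parameters tending to $(\bar c,\bar b)$, such that the difference quotients of $\cS_r$ tend to $\ell_\theta$. We omit the index of the sequence. By the continuity of $\cS_r$, the two parameters of a pair can be taken so close that their multipliers satisfy $\lambda^1-\lambda^2\to0$. After passing to a subsequence, both multipliers tend to some $\bar\lambda\in\Lambda$. Let $E_0:=\supp\bar\lambda$.

Let $rd_i$ be the divided difference of $\theta'$ at $t_i^1,t_i^2$. If $t^1_i=t^2_i$, take $rd_i=w(\lambda_i^1)$ for $i\in E_0$ and $d_i=0$ otherwise. Subtracting the two systems (\ref{opt}) gives
\[
x^1-x^2=J(d)(c^1-c^2,b^1-b^2),
\]
so the difference quotient is at most $\|J(d)\|$. By the mean value theorem:
\begin{itemize}
\item for $i\in E_0$, $d_i=w(\hat\lambda_i)/r$ with $\hat\lambda_i\to\bar\lambda_i$, and so $d_i\to+\infty$;
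\item for $i\notin\bar I$, $d_i\to0$, by $(c)$ and because $rt_i^1$ and $rt_i^2$ have the same negative limit;
\item for $i\in\bar I\setminus E_0$, $0\le d_i\le w(\hat\lambda_i)/r$ for some positive $\hat\lambda_i\to0$.
\end{itemize}
In the third case we may also assume that $w(\hat\lambda_i)/r\to+\infty$. Indeed, choose $\rho\downarrow0$ so slowly that $w(\rho)/r\to+\infty$, and replace $\hat\lambda_i$ by $\rho$ whenever this increases $w$.

As a function of a single $d_i$ with $i\notin E_0$, (\ref{exp}) is an affine map divided by a positive affine function. So its norm is maximized over an interval at an endpoint. We can therefore replace each $d_i$ of the third case, one after another, by $0$ or by $w(\hat\lambda_i)/r$ without decreasing $\|J(d)\|$. Set $\hat\lambda_i:=0$ when $0$ is chosen, and also for $i\notin\bar I$. Then $\hat\lambda\to\bar\lambda$, and along a subsequence $\hat\lambda$ is admissible and has a fixed support. Lemma \ref{lim}$(i)$ gives $J(d)-K(\hat\lambda)\to0$, which finishes the proof.
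\end{dem}

\begin{cor}\label{first}
$(i)$ One has $\ell\le\ell_\theta<+\infty$. If $\bar I$ is independent or $g=0$, then $\ell_\theta=\ell$.

$(ii)$ Assume the NC and $w(0+)=0$. With $w(0):=0$ and $W_\lambda:=\diag(w(\lambda_i))_{i\in I}$,
\[
\ell_\theta=\max_{\lambda\in\Lambda}\|(A'W_\lambda A)^{-1}A'W_\lambda\|.
\]
\end{cor}

\begin{dem}
$(i)$ Every $D\in\cL$ is the support of admissible vectors $\lambda$ arbitrarily close to $\Lambda$, and for them $K(\lambda)=K_D$. Each $K(\lambda)$ is a convex combination of maps $K_D$ from a fixed finite list. In the two special cases, all sets $D$ in this combination belong to $\cL$.

$(ii)$ Under the NC, $A_E$ has rank $n$ for $E=\supp\lambda$. So (\ref{normal}) gives $K(\lambda)(\gamma,\beta)=(A'W_\lambda A)^{-1}A'W_\lambda\beta$, which is continuous in $\lambda$ near $\Lambda$.
\end{dem}

\section{Well-conditioned KKT sets of indices}

In general the sets $D\in\cB(\supp\lambda)$ that make up $K(\lambda)$ do not belong to $\cL$, and $\ell$ says nothing about their maps $K_D$. We shall bound $K(\lambda)$ through a single, well-chosen element of $\cL$. It is classical that a basis of maximal volume represents all vectors of a finite family with coefficients in $[-1,1]$; see, e.g., \cite{Kn}. We need a basis that, in addition, carries a multiplier.

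\begin{lem}\label{basis}
Let $v_1,\dots,v_N$ span $\R^k$, $k\ge1$. There is a basis $\{v_i:i\in D\}$ whose conical hull contains $v_1+\dots+v_N$, and in which all coordinates of all $v_j$ have absolute value at most $N^{2k}$.
\end{lem}

\begin{dem}
Let $V$ be the matrix with rows $v_i'$, and let $B$ maximize $|\det V_B|$ among the sets of $k$ indices. Call a basis \emph{feasible} if its conical hull contains $v:=\sum_iv_i$. For $\beta\in[0,1]^N$, the linear program
\[
\max\{v'y: Vy\le\beta\}
\]
has its value in $[0,N]$, and its feasible set contains no line. So it has an optimal solution $y$ with $V_Dy=\beta_D$ for some feasible basis $D$. From $\sum_iv_i'y\ge0$ and $v_i'y\le1$ we get $v_i'y\ge1-N$ for all $i$. Hence $y$ lies in
\[
Y:=\{y: V_By\in[1-N,1]^k\},
\]
a set of volume $N^k/|\det V_B|$.

The unit cube is therefore covered by the sets $\{\beta\in[0,1]^N:\beta_D\in V_DY\}$ with $D$ feasible. There are at most $N^k$ of them, and each has volume at most $N^k|\det V_D|/|\det V_B|$. So $|\det V_B|\le N^{2k}|\det V_D|$ for some feasible $D$. Cramer's rule concludes the proof.
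\end{dem}

\begin{definiti}
A weight $w$ is \emph{almost concave}, with constant $\Gamma\ge1$, if
\begin{equation}\label{ac}
w(s)\le\Gamma\max\{1,s/t\}\,w(t)\qquad\text{for all }s,t>0.
\end{equation}
\end{definiti}

As is known in interpolation theory \cite[Section 5.4]{BL}, this means that $w$ is within constant factors of a concave function. Indeed, a positive concave function on $]0,+\infty[$ satisfies (\ref{ac}) with $\Gamma=1$. Conversely, under (\ref{ac}) the concave function $s\mapsto\inf_{t>0}(1+s/t)w(t)$ lies between $w/\Gamma$ and $2w$.

\begin{prop}\label{upper}
If $w$ is almost concave with constant $\Gamma$, then
\[
\ell_\theta\le(2C)^n\chi^{n-1}\ell,\qquad\text{where }C:=\sqrt n\,m^{2n+1}\Gamma^{3/2}.
\]
\end{prop}

\begin{dem}
By Theorem \ref{formula} it suffices to bound $\|K(\lambda)\|$ for an admissible $\lambda$. Let $E:=\supp\lambda$ and $w_j:=w(\lambda_j)$. If $A_E$ has rank $0$, then $\emptyset\in\cL$ and $K(\lambda)=K_\emptyset$, so assume that its rank $k$ is positive.

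Apply Lemma \ref{basis} to the vectors $\lambda_ja_j$, $j\in E$, in their linear span. We obtain $D\in\cB(E)$ with $A'\lambda\in\cone\{a_i:i\in D\}$. By Lemma \ref{near}$(ii)$, $D\in\cL$. Write $a_j=\sum_{i\in D}\alpha_{ji}a_i$ for $j\in E$. Then
\begin{equation}\label{alpha}
\lambda_j|\alpha_{ji}|\le m^{2n}\lambda_i\qquad\text{and}\qquad\sum_{i\in D}|\alpha_{ji}|\le\chi.
\end{equation}
The first bound comes from Lemma \ref{basis}. The second holds because $\sum_i\alpha_{ji}\beta_i=a_j'K_D(0,\beta)$ for all $\beta$, and $\|K_D\|\le\ell$.

Relabel so that $D=\{1,\dots,k\}$ and $\lambda_1\ge\dots\ge\lambda_k$. Take $\|(\gamma,\beta)\|\le1$, and put
\[
x:=K(\lambda)(\gamma,\beta),\qquad y_i:=a_i'x,\qquad Y_p:=\max_{1\le i\le p}|y_i|,\qquad Y_0:=0.
\]
We claim that
\begin{equation}\label{step}
|y_p|\le C(1+\chi Y_{p-1}),\qquad p=1,\dots,k.
\end{equation}
Fix $p$. For $j\in E$ put $\zeta_j:=\sum_{i=p}^k\alpha_{ji}y_i$. By (\ref{alpha}),
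\[
|a_j'x-\beta_j-\zeta_j|\le R:=1+\chi Y_{p-1}.
\]
Since $D$ is independent, (\ref{normal}) gives $\sum_{j\in E}w_j(a_j'x-\beta_j)\alpha_{ji}=0$ for each $i\in D$. Multiplying by $y_i$ and summing over $i\ge p$, we get
\begin{equation}\label{energy}
\sigma^2:=\sum_{j\in E}w_j\zeta_j^2\le R\sum_{j\in E}w_j|\zeta_j|.
\end{equation}
Moreover $\sum_{i=p}^kw_iy_i^2\le\sigma^2$, because $\zeta_i=y_i$ for $p\le i\le k$.

We estimate the terms on the right of (\ref{energy}). If $\lambda_j\le\lambda_p$, then $w_j\le\Gamma w_p$, and so $w_j|\zeta_j|\le\sqrt{\Gamma w_p}\,\sigma$. If $\lambda_j>\lambda_p$, then (\ref{ac}) and (\ref{alpha}) give, for $p\le i\le k$,
\[
w_j|\alpha_{ji}|\le\Gamma\,\frac{\lambda_j}{\lambda_i}\,w_i|\alpha_{ji}|\le\Gamma m^{2n}w_i.
\]
By the Cauchy--Schwarz inequality and $w_i\le\Gamma w_p$, it follows that
\[
w_j|\zeta_j|\le\Gamma m^{2n}\sum_{i=p}^kw_i|y_i|\le\Gamma m^{2n}\sqrt{n\Gamma w_p}\,\sigma.
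\]
Thus (\ref{energy}) yields $\sigma\le CR\sqrt{w_p}$. Since $\sqrt{w_p}\,|y_p|\le\sigma$, (\ref{step}) holds.

By induction, $Y_k\le C(2C\chi)^{k-1}$. Finally, $x=K_D(\gamma,Ax)$ by (\ref{normal}), so $\|x\|\le\ell\max\{1,Y_k\}$.
\end{dem}

\begin{prop}\label{flat}
If $\Gamma:=\sup w/\inf w$ is finite, then $\ell_\theta\le\sqrt{\Gamma m}\,\ell$. For the quadratic penalty, $\ell_\theta\le\frac12(1+\sqrt m)\,\ell$.
\end{prop}

\begin{dem}
Keep the notation $\lambda$, $E$, $w_j$, $x$ of the previous proof. An element of $\cL$ contained in $E$ extends to some $D\in\cB(E)$, which also belongs to $\cL$. So $\|x\|\le\ell\max\{1,\|A_Ex\|_\infty\}$. By (\ref{normal}), $\sum_Ew_j(a_j'x)^2\le\sum_Ew_j\beta_j^2$, which gives the first bound.

If $w$ is constant, then $A_Ex=P\beta_E$ for an orthogonal projector $P$. Since $\sum_jP_{ij}^2=P_{ii}$, a standard estimate gives
\begin{equation}\label{row}
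\sum_j|P_{ij}|\le P_{ii}+\sqrt{(m-1)P_{ii}(1-P_{ii})}\le\tfrac12(1+\sqrt m),
\end{equation}
and the second bound follows.
\end{dem}

\section{Loss of stability under penalization}

In the examples of this section $\bar b=0$, $\bar x=0$ and $\bar c=-g$. They satisfy the NC, so they are regular and $Q$ may be any positive semidefinite matrix. We use repeatedly that $\ell_\theta\ge\|K(\lambda)\|$ for $\lambda\in\Lambda$.

\begin{exa}\label{three}\upshape
In the Euclidean plane take $0<\varepsilon\le1$, any $g$ with positive coordinates, and
\[
a_1=(1,-\varepsilon)',\qquad a_2=(1,0)',\qquad a_3=(0,1)'.
\]
The point $(-2,-1)'$ is a Slater point. Every set whose cone contains $g$ includes the index $3$ and one of $1,2$. So the NC holds and $\cL=\{\{1,3\},\{2,3\}\}$. Theorem \ref{CFPth} gives $\ell\le\sqrt5$, and hence $\chi\le\sqrt{10}$. The ill-conditioned set $\{1,2\}$ lies outside $\cL$.

Let $\lambda\in\Lambda$ have positive coordinates, and put $w_i:=w(\lambda_i)$. The point $K(\lambda)(0,e_1)$ minimizes $w_1(x_1-\varepsilon x_2-1)^2+w_2x_1^2+w_3x_2^2$. Its second coordinate is
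\begin{equation}\label{x2}
x_2=-\frac{\varepsilon h}{\varepsilon^2h+w_3},\qquad h:=\frac{w_1w_2}{w_1+w_2}.
\end{equation}

For instance, take the logarithmic barrier, $Q=0$ and $g=(5/3,\varepsilon)'$. For every $r>0$, the central point at the nominal data is $-r(3/2,1/(2\varepsilon))'$, with multiplier $(1,2/3,2\varepsilon)'$. By (\ref{x2}), its second coordinate has derivative $-1/(14\varepsilon)$ with respect to $b_1$. The second coordinate of the exact solution equals $b_3$, and does not depend on $b_1$ at all.
\end{exa}

\begin{prop}\label{nobound}
If $w$ is not almost concave, then $\ell_\theta$ is unbounded over the problems of Example \ref{three}, for each fixed $Q$.
\end{prop}

\begin{dem}
There are sequences $s,t>0$ such that $\rho:=w(s)/w(t)$ satisfies $\rho/\max\{1,s/t\}\to\infty$. Thus $\rho\to\infty$ and $\rho t/s\to\infty$. Take
\[
\varepsilon:=\min\{\rho^{-1/2},t/(2s)\},\qquad\lambda:=(s,s,t)',\qquad g:=A'\lambda=(2s,t-\varepsilon s)'.
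\]
Then $g$ has positive coordinates, and (\ref{x2}) gives
\[
\ell_\theta\ge\frac{\varepsilon\rho}{\varepsilon^2\rho+2}\ge\frac13\min\Big\{\sqrt\rho,\frac{\rho t}{2s}\Big\}\to\infty,
\]
as claimed.
\end{dem}

\begin{prop}\label{chain}
Assume that $\sup w/\inf w=+\infty$. Let $n\ge2$, $\kappa\ge2$, and fix $Q$. There is a regular problem in the Euclidean space $\R^n$, with $m=2n-1$, such that
\[
\ell=\sqrt n,\qquad\chi=\sqrt{n(\kappa^2+1)},\qquad\ell_\theta\ge\tfrac12(\kappa/2)^{n-1}.
\]
\end{prop}

\begin{dem}
The rows of $A$ are the unit vectors $e_1,\dots,e_n$ and the vectors $f_k:=\kappa e_k-e_{k+1}$, $k<n$. The point $-(1,\dots,1)'$ is a Slater point. Assign positive multipliers $s_k$ to $e_k$ and $t_k$ to $f_k$, with $t_k<s_{k+1}$, and call the resulting vector $\lambda$. Then $g:=A'\lambda$ has positive coordinates.

Only $e_k$ and $f_k$ have a positive $k$-th coordinate. So a set of rows whose cone contains $g$ includes $e_n$, and one of $e_k,f_k$ for each $k<n$. Hence the NC holds, and each $D\in\cL$ consists of exactly one such row for each $k$. Solving $A_Dx=\beta_D$ backwards from $x_n$ gives $\|x\|_\infty\le\|\beta\|_\infty$, because $\kappa\ge2$. Since $\{e_1,\dots,e_n\}$ is one of these sets, $\ell=\sqrt n$, and the value of $\chi$ follows.

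The range of $w$ is an interval with unbounded ratio. So we can vary the multipliers in such a way that
\[
w(s_{k+1})/w(s_k)\to0\qquad\text{and}\qquad w(t_k)/w(s_{k+1})\to1\qquad(k<n).
\]
Let $\beta$ be $1$ on the row $e_1$ and $0$ on the other rows. By (\ref{normal}), $x=K(\lambda)(0,\beta)$ satisfies, for $k=1,\dots,n$,
\[
w(s_k)(x_k-\delta_{k1})+\kappa w(t_k)(\kappa x_k-x_{k+1})-w(t_{k-1})(\kappa x_{k-1}-x_k)=0,
\]
where $\delta_{k1}$ is the Kronecker symbol and the terms with $t_0$ and $t_n$ are absent. After division of the $k$-th equation by $w(s_k)$, this system converges to the nonsingular system $x_1=1$, $2x_k=\kappa x_{k-1}$ $(k\ge2)$. So $x_n\to(\kappa/2)^{n-1}$.
\end{dem}

\begin{exa}\label{quad}\upshape
The factor $\frac12(1+\sqrt m)$ for the quadratic penalty is optimal for every $m\ge3$. Choose $z\in\R^m$ with $\|z\|_2=1$ and $z_1^2=\frac12(1-m^{-1/2})$, such that $z_2,\dots,z_m$ have equal absolute values and both signs occur among them. Both inequalities in (\ref{row}) are then equalities for the first row of $P=I_m-zz'$.

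Let $n=m-1$, and let $A$ have range $z^\perp$. This range contains a vector with negative coordinates, so the Slater condition holds. Take $g=A'\lambda$, where $\lambda_2,\dots,\lambda_m$ are positive and distinct and $\lambda_1$ is large. Then $\Lambda=(\lambda+\R z)\cap\R^m_+$ is a segment. Each endpoint has exactly one zero coordinate, which is not the first. So the NC holds and every $D\in\cL$ contains the index $1$. For the norm $\|x\|:=|a_1'x|+\eta\|x\|_2$ we get $\ell\to1$ as $\eta\downarrow0$, whereas $\ell_\theta\ge\|K(\lambda)\|\ge\frac12(1+\sqrt m)$.
\end{exa}

One could hope to avoid the loss in Example \ref{three} with a barrier that is not a sum over the constraints, or that is adapted to the data. We now exclude this for self-concordant barriers. Let $B$ be a $\nu$-self-concordant barrier, $\nu\ge1$, for a closed convex set $F$. For $x\in\operatorname{int}F$ write $\|u\|_x:=(u'\nabla^2B(x)u)^{1/2}$. We use the following facts from \cite[Sections 2.1 and 2.3]{NN}, in which $y\in F$.

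\smallskip
(B1) $x+u\in F$ whenever $\|u\|_x\le1$.

(B2) $\nabla B(x)'(y-x)\le\nu$.

(B3) If $\nabla B(x)'(y-x)\ge0$, then $\|y-x\|_x\le1+3\nu\le4\nu$.

(B4) $\|u\|_x\le-\nabla B(x)'u$ for every recession direction $u$ of $F$.

\begin{theo}\label{sc}
Let $\nu\ge1$, and consider Example \ref{three} with $Q=0$ and $g=(1,\eta)'$, where $\eta:=\varepsilon/(10\nu^2)$. For each $b$, let $B_b$ be any $\nu$-self-concordant barrier for $\cF(b)$, and let $x_r(b)$ be the minimizer of $\bar c'x+rB_b(x)$. Then, for every $r>0$ and $b^r:=10\nu^3r\,e_1$,
\[
\frac{\|x_r(b^r)-x_r(0)\|_2}{\|b^r\|_\infty}\ge\frac1{10\nu^2\varepsilon},\qquad\text{whereas }\ell\le\sqrt5.
\]
\end{theo}

\begin{dem}
Let $b\in\{0,b^r\}$ and $x:=x_r(b)$, so that $\nabla B_b(x)=g/r$. Put $\sigma:=-x_2>0$ and $G:=-g'x=-x_1+\eta\sigma$. Since $0\in\cF(b)$, (B2) gives $G\le\nu r$. As $-e_1$ is a recession direction, (B4) gives $\|e_1\|_x\le1/r$. By (B1), $x+re_1\in\cF(b)$, so $G\ge-x_1\ge r$.

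For $b=0$, the first constraint gives $\varepsilon\sigma\le-x_1\le G$. Hence $\sigma\le\nu r/\varepsilon$.

For $b=b^r$, the point $y:=(0,-G/\eta)'$ lies in $\cF(b)$, because $\varepsilon G/\eta\le10\nu^3r$. It satisfies $g'(y-x)=0$. By (B3) and (B1), $x-(y-x)/(4\nu)\in\cF(b)$. The third constraint at this point reads $G/\eta-\sigma\le4\nu\sigma$. Hence $\sigma\ge r/(5\nu\eta)=2\nu r/\varepsilon$.

The two values of $\sigma$ differ by at least $\nu r/\varepsilon$, which is the assertion.
\end{dem}

\section{Kernels that inherit the Lipschitz modulus}

We can now state the main result. The ratio $\ell_\theta/\ell$ is well defined, because no $K_D$ is the zero map.

\begin{theo}\label{main}
For a kernel $\theta$ with weight $w$, the following conditions are equivalent:

$(i)$ For all $m$, $n$ and $\chi_0$, the ratio $\ell_\theta/\ell$ is bounded over the regular problems with $m$ constraints, $n$ variables and $\chi\le\chi_0$;

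$(ii)$ $\ell_\theta/\ell$ is bounded over the regular linear programs in the Euclidean plane with three constraints and $\chi\le\sqrt{10}$;

$(iii)$ The same holds with metric projections $(Q=I_2)$ in place of linear programs;

$(iv)$ $w$ is almost concave;

$(v)$ There are constants $C(m,n,\theta)$ such that every regular problem satisfies
\[
\ell\le\ell_\theta\le C(m,n,\theta)\,\chi^{n-1}\ell.
\]

Moreover, under these conditions exactly one of the following cases occurs. If $\sup w/\inf w<+\infty$, the factor $\chi^{n-1}$ can be dropped. Otherwise, for every $n\ge2$, the exponent $n-1$ cannot be replaced by a smaller one, even if $Q=0$ or $Q=I_n$.
\end{theo}

\begin{dem}
$(iv)\Rightarrow(v)$ follows from Corollary \ref{first} and Proposition \ref{upper}. The implications $(v)\Rightarrow(i)$, $(i)\Rightarrow(ii)$ and $(i)\Rightarrow(iii)$ are immediate. By Proposition \ref{nobound}, each of $(ii)$ and $(iii)$ implies $(iv)$. The last assertions follow from Proposition \ref{flat}, and from Proposition \ref{chain} with $\kappa\to\infty$.
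\end{dem}

\begin{cor}
$(i)$ No barrier kernel satisfies the conditions of Theorem \ref{main}.

$(ii)$ The exponential kernel satisfies them, and $[t]_+^q/q$ does so if and only if $q\ge2$.

$(iii)$ If $\theta$ is of class $C^2$ on the interior of its domain, then no bound of the form $\ell_\theta\le C(m,n,\theta)\chi^p\ell$ with $p<n-1$ holds for $n\ge2$.
\end{cor}

\begin{dem}
$(i)$ By (\ref{ac}), $w(s)\le\Gamma w(1)s$ for $s\ge1$. So $\tau_+=\varphi(1)+\int_1^\infty ds/w(s)=+\infty$.

$(ii)$ The weight $s^p$ is almost concave exactly for $0\le p\le1$.

$(iii)$ Here $\theta''(t)\to0$ as $t\downarrow\tau_-$. This follows from continuity if $\tau_-$ is finite, and from property $(c)$ otherwise. So $\inf w=0$, and Proposition \ref{chain} applies.
\end{dem}

Exact concavity of $1/(\theta^\ast)''$ has appeared before in another role: it characterizes the joint convexity of the Bregman distance generated by $\theta^\ast$ \cite{BB}. Our proofs do not use that fact.

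\section{Conclusions}

The Lipschitz modulus of $\cS$ involves only the KKT sets of indices in $\cL$, whereas the limiting modulus of $\cS_r$ involves weighted least squares problems indexed by the multipliers (Theorem \ref{formula}). The two moduli agree when the active constraints are linearly independent. At degenerate points, the first controls the second exactly for the kernels with almost concave weight, which range from the quadratic to the exponential penalty (Theorem \ref{main}). The loss is not caused by smoothing as such, since averaging $\cS$ over small perturbations of the parameter does not increase its Lipschitz constants.

For the metric projection, write $E=\supp\lambda$ and $W=\diag(w(\lambda_i))_{i\in E}$, and let $+$ denote the Moore--Penrose inverse. With $(z,b)$ as the parameter, the maps in (\ref{eqformula}) become
\[
K(\lambda)=\big(\,I_n-A_E^+A_E\ \big|\ (W^{1/2}A_E)^+W^{1/2}\,\big).
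\]
For independent $E$ the weights cancel, and one recovers the matrices in the projection formula of \cite[Section 7]{CFP}. For dependent $E$ they matter. The quadratic penalty approximates the projection with a limiting modulus of at most $\frac12(1+\sqrt m)\,\ell$. Every barrier kernel has an arbitrarily large limiting modulus on suitable projections onto three half-planes with $\ell\le\sqrt5$.

Two questions are left open. The constant in Proposition \ref{upper} is exponential in $n$, and we have not determined its best possible order. Kernels with bounded derivative, which smooth the exact $l^1$ penalty, are outside our definition.

\end{document}
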